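# A Short Proof of Maximum Coverage for Noise-Free MAX-COV-BALL Trees, with a Correction at the Root

Claude

*Autonomous unpublished manuscript*

**Abstract—** Rose, Aggarwal, Jewison and How state that, without process noise or state constraints, their MAX-COV-BALL tree covers strictly more Gaussian distributions than any tree from a class ANY of rotation-invariant competitors. We prove a corrected form of this theorem from one support-function identity and the connectedness of $\mathbb R^n$. As in their argument, the dynamics are linear and invertible, both trees receive the same queries, and MAX-COV-BALL is solved exactly. Competing edges end in centered rotation-invariant sets, and competing nodes differ from MAX-COV-BALL nodes in their mean projections. For a bounded control polytope, the stated strict inclusion holds when the roots also differ in this way. With a shared root it is false, because the two coverage sets are equal. In both cases, once MAX-COV-BALL adds a node, its added nodes cover strictly more than the competitor's. For unbounded control polyhedra, the only further exception is a competitor that already covers every Gaussian.

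## I. Introduction

A backward reachable tree (BRT) stores sets of initial conditions together with controllers that lead them to a goal. The tree is built once and queried many times. Its usefulness therefore depends on its *coverage*, the set of initial conditions that can be connected to it.

LQR-trees [6] apply this idea to deterministic systems. For linear Gaussian systems with control constraints, Aggarwal and How [2] measure coverage by the $h$-hop backward reachable set ($h$-BRS) and propose MAXCOVAR, whose coverage they analyze further in [3]. Rose, Aggarwal, Jewison and How [1] introduce ball-shaped ambiguity sets and the algorithm MAX-COV-BALL. Their maximum coverage theorem [1, Theorem IV.1] asserts that, without process noise or state constraints, its tree has a strictly larger $h$-BRS than any tree from a class ANY. The later planner PRISM [5] obtains coverage guarantees by a different construction. We know of no argument for the theorem other than the one in [1].

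That argument passes through four lemmas and an induction from a shared root. The induction step assumes that the new node contributes a distribution outside the $h$-BRS of the earlier tree. No such distribution exists, and **with a shared root the theorem is false as printed** (Remark IV.1). Elsewhere, in the proof of [1, Theorem IV.2], the competitor represents the goal by a smaller set of its own type. We treat both conventions.

Our proof keeps two ideas from [1]. The radius of a rotation-invariant set, with the worst-case rotation of a covariance, appears in the proof of [1, Lemma IV.1]. Perturbing a point mass to show strictness for a single node appears in the proof of [1, Lemma IV.2]. A node-by-node comparison of trees grown from the same samples is used in [4]. The moment form of a Gaussian chance constraint [7, §4.4.2] and the Minkowski-sum description of backward reachability [8] are classical. We use no result of [1]–[5] as a premise.

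In the noise-free setting of Sections II and III, the contributions are as follows:

- We show that each competing node lies in the corresponding MAX-COV-BALL node, even after the trees diverge. One support-function identity does the work that [1, Lemmas III.1, III.2 and IV.1] do for the theorem.
- We prove strictness for a finite union of nodes in one step, with no assumption on where the samples fall. For bounded controls, this gives the printed inclusion when the roots have different mean projections. It also gives strict inclusion for the added nodes, if there are any, under either convention.
- We show that the strict inclusion is false in the cases we exclude under these two conventions.

## II. Problem Statement

### A. Notation and Mathematical Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $\mathbb B(c,r)$ for a closed ball in $\mathbb R^n$, and $\oplus$ for the Minkowski sum. A Gaussian is identified with its moments $(\mu,\Sigma)\in\mathbb R^n\times\mathbb S^n_+$, so $(x,0)$ is the point mass at $x$.

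Fix $\epsilon\in(0,1/2)$ and put $\kappa=\Phi^{-1}(1-\epsilon)>0$, where $\Phi$ is the standard normal distribution function. For $x\sim\mathcal N(\mu,\Sigma)$, including singular $\Sigma$,

$$
\mathbb P(v^\top x\le\beta)\ge1-\epsilon
\iff v^\top\mu+\kappa\sqrt{v^\top\Sigma v}\le\beta. \tag{1}
$$

We use two standard facts about polyhedra [9, §19]. A linear image of a polyhedron is a polyhedron, and hence closed. A nonempty polyhedron $\{u:a_j^\top u\le b_j\ \forall j\}$ is the sum of a bounded polytope and the cone $\{u:a_j^\top u\le0\ \forall j\}$.

### B. Ambiguity Sets of Distributions

The ball-shaped ambiguity set of [1], with center $c$ and radius $r\ge0$, is

$$
\mathcal P(c,r)=\{(\mu,\Sigma):\delta_c(\mu,\Sigma)\le r\},\qquad
\delta_c(\mu,\Sigma)=|\mu-c|+\kappa\sqrt{\lambda_{\max}(\Sigma)}.
$$

A set $\mathcal Q$ of Gaussians has *slices* $\mathcal Q[\Sigma]=\{\mu:(\mu,\Sigma)\in\mathcal Q\}$. Their union is its *mean projection* $\operatorname{Proj}\mathcal Q$.

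**Definition II.1.** The set $\mathcal Q$ is *round about $c$* if every slice is empty or a closed ball centered at $c$, and $\mathcal Q[R\Sigma R^\top]=\mathcal Q[\Sigma]$ for all $\Sigma$ and all $R\in\mathrm{SO}(n)$.

This is the shape condition that [1] imposes on the class ANY. It holds for $\mathcal P(c,r)$, for the MAXCOVAR sets $\{(c,\Sigma):\lambda_{\max}(\Sigma)\le\lambda\}$, and for Gaussian 2-Wasserstein balls around a point mass.

### C. Problem

Throughout, the system has no process noise and no state constraints:

$$
x_{k+1}=Ax_k+Bu_k,\qquad A\text{ nonsingular}.
$$

The control set $\mathcal U=\{u\in\mathbb R^m:a_j^\top u\le b_j\ \forall j\}$ is a nonempty polyhedron. A *policy* is an affine feedback law $u_k=\bar u_k+K_k(x_k-\bar x_k)$ with $\bar x_{k+1}=A\bar x_k+B\bar u_k$. As in the proofs of [1], chance constraints are imposed on each half-space:

$$
\mathbb P(a_j^\top u_k\le b_j)\ge1-\epsilon\qquad\text{for all }j,k. \tag{2}
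$$

A policy *steers $\mathcal Q$ into $\mathcal Q'$* if, for every initial distribution in $\mathcal Q$, it satisfies (2) and the final distribution lies in $\mathcal Q'$. One *hop* consists of $N\ge1$ steps.

**Problem II.1.** Given a goal $\mathcal P(c_0,r_0)$, compare the Gaussians that can be steered to a MAX-COV-BALL tree with those that can be steered to an ANY tree.

Section III specifies the two trees, and Section IV states the coverage theorem and its lemmas. Section V gives examples. The proofs are in the Appendix.

## III. MAX-COV-BALL and ANY: Constructing the Two BRTs

Both procedures run for $\ell$ iterations. At iteration $i$ they receive the same query, consisting of a parent label $p_i<i$ and a center $c_i$. The depths are $d_0=0$ and $d_i=d_{p_i}+1$. If a procedure lacks the parent or finds no edge, we record its $i$th node as the empty set.

**The tree $\mathcal T_{\rm BALL}$.** Its root is $\mathcal P_0=\mathcal P(c_0,r_0)$. Its $i$th node is $\mathcal P_i=\mathcal P(c_i,r_i)$, where $r_i$ solves the following problem [1, Problem III.1].

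**Problem III.1 (MAX-COV-BALL).** Maximize $r\ge0$ such that some $N$-step policy steers $\mathcal P(c_i,r)$ into $\mathcal P_{p_i}$.

As in the proof in [1], the procedure is understood to return an exact maximizer whenever the problem is feasible. We make no optimality claim for its conservative semidefinite approximations.

**Remark III.1.** Algorithm 1 of [1] selects its policy by maximizing $\lambda_{\min}(\Sigma_0)$ over single Gaussians $(c_i,\Sigma_0)$ that can be steered into the parent. It then takes the largest radius that this policy admits. With exact optimization, the resulting node is $\mathcal P_i$.

**The tree $\mathcal T_{\rm ANY}$.** Each node $\mathcal Q_i$ is round about $c_i$, and the root satisfies $\mathcal Q_0\subseteq\mathcal P_0$. Every nonempty $\mathcal Q_i$ with $i\ge1$ satisfies two conditions.

- **(A1)** Some $N$-step policy steers $\mathcal Q_i$ into a set $\mathcal Q'\subseteq\mathcal Q_{p_i}$ that is round about the state to which the policy takes $c_i$.
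- **(A2)** $\operatorname{Proj}\mathcal Q_i\ne\operatorname{Proj}\mathcal P_i$.

Both conditions come from [1]. Condition (A1) is the hypothesis on competing edges in [1, Lemma IV.1], and (A2) is part of the definition of ANY.

## IV. Proof of Maximal Coverage of MAX-COV-BALL

**Definition IV.1.** For an integer $t\ge1$, $t\text{-BRS}(\mathcal Q)$ is the set of Gaussians that some $tN$-step policy steers into $\mathcal Q$. We put $0\text{-BRS}(\mathcal Q)=\mathcal Q$.

**Definition IV.2.** For a tree $\mathcal T$ with nodes $\nu_i$, let

$$
h\text{-BRS}(\mathcal T)=\bigcup_{0\le d_i\le h}(h-d_i)\text{-BRS}(\nu_i),
\qquad
h\text{-BRS}_+(\mathcal T)=\bigcup_{1\le d_i\le h}(h-d_i)\text{-BRS}(\nu_i).
$$

The first set is the coverage of [1], [2]. The second omits the root and measures the coverage supplied by the added nodes.

**Theorem IV.1 (Maximum Coverage).** *Consider the noise-free system without state constraints of Section II and the trees of Section III. For every query sequence and all $h,\ell\ge1$:*

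*(a) $\mathcal Q_i\subseteq\mathcal P_i$ for every $i$. Hence $h\text{-BRS}(\mathcal T_{\rm ANY})\subseteq h\text{-BRS}(\mathcal T_{\rm BALL})$, and likewise for $h\text{-BRS}_+$.*

*(b) If $\mathcal U$ is bounded and the root also satisfies (A2), then*

$$h\text{-BRS}(\mathcal T_{\rm ANY})\subsetneq h\text{-BRS}(\mathcal T_{\rm BALL}).$$

*(c) If $\mathcal U$ is bounded and $\mathcal T_{\rm BALL}$ has a nonempty node besides its root, then, whether or not the roots agree,*

$$h\text{-BRS}_+(\mathcal T_{\rm ANY})\subsetneq h\text{-BRS}_+(\mathcal T_{\rm BALL}).$$

*For unbounded $\mathcal U$, each of (b) and (c) remains true unless its left side contains every point mass.*

Part (b) is the inclusion printed in [1, Theorem IV.1], for a competitor all of whose nodes are of class ANY.

The theorem follows from two facts. First, a competitor's edge policy also works for ball-shaped sets that together contain its node. Second, strictly enlarging finitely many balls of point masses strictly enlarges the union of their backward reachable sets, unless that union is already all of $\mathbb R^n$.

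**Lemma IV.1.** *Let $\mathcal Q$ be round about $c$. Suppose an $N$-step policy takes $c$ to $z$ and steers $\mathcal Q$ into a set $\mathcal Q'\subseteq\mathcal P(c',r')$ that is round about $z$. If $\rho$ is any value taken by $\delta_c$ on $\mathcal Q$, then the same policy steers $\mathcal P(c,\rho)$ into $\mathcal P(c',r')$.*

**Lemma IV.2.** *Let $J$ be finite and nonempty. For $i\in J$, let $t_i\ge0$ be an integer, and let $\mathcal Q_i\subseteq\mathcal P(c_i,r_i)$ be round about $c_i$ with $\operatorname{Proj}\mathcal Q_i\ne\mathbb B(c_i,r_i)$. Then*

$$
\bigcup_{i\in J}t_i\text{-BRS}(\mathcal Q_i)\subsetneq
\bigcup_{i\in J}t_i\text{-BRS}(\mathcal P(c_i,r_i)), \tag{3}
$$

*unless the left side contains every point mass. This exception cannot occur if $\mathcal U$ is bounded.*

The next two remarks explain the restrictions in the theorem.

**Remark IV.1 (Shared roots).** If every edge of a tree steers its child into its parent, then the $h$-BRS of the tree equals the $h$-BRS of its root. In particular, $\mathcal Q_0=\mathcal P_0$ forces

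$$h\text{-BRS}(\mathcal T_{\rm ANY})=h\text{-BRS}(\mathcal T_{\rm BALL}).$$

It also follows that part (b) needs only Lemma IV.2, applied to the roots. That part therefore holds without (A1), common queries or exact optimization. The advantage of the MAX-COV-BALL edges is expressed by parts (a) and (c).

**Remark IV.2 (Unbounded controls).** If the left side of (3) contains every point mass, then it contains every Gaussian. The two sides are therefore equal in the exceptional case.

## V. Examples

### A. Scalar Integrator

Take $n=N=1$, $A=B=1$, $\mathcal U=[-1,1]$ and $\mathcal P_0=\mathcal P(0,1)$, with the single query $c_1=0$. The policy $u=-x/2$ steers $\mathcal P(0,2)$ into $\mathcal P_0$. No point mass outside $[-2,2]$ can reach $\mathcal P_0$ in one step, so $r_1=2$.

Let $\mathcal M_s=\{(0,\Sigma):\kappa\sqrt\Sigma\le s\}$. The same policy steers $\mathcal M_2$ into $\mathcal M_1$. Thus $\mathcal Q_1=\mathcal M_2$ is a valid competing node for either root $\mathcal Q_0=\mathcal P_0$ or $\mathcal Q_0=\mathcal M_1$. The covered point masses form an interval $[-L,L]$, with $L$ as follows.

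| Tree | $h\text{-BRS}$ | $h\text{-BRS}_+$ |
|---|---|---|
| MAX-COV-BALL | $h+1$ | $h+1$ |
| ANY with root $\mathcal P_0$ | $h+1$ | $h-1$ |
| ANY with root $\mathcal M_1$ | $h$ | $h-1$ |

### B. An Edge Without a Round Terminal Set

Condition (A1) cannot be weakened to steering $\mathcal Q_i$ into its parent. Take $n=2$, $N=1$, $A=\operatorname{diag}(1,1/10)$, $B=0$ and $\mathcal U=[-1,1]$. Let $\mathcal Q_0=\mathcal P_0=\mathcal P(0,1)$, with the single query $c_1=(0,5)^\top$.

The set $\mathcal P(c_1,r)$ contains $(c_1,(r/\kappa)^2I)$, whose image has $\delta_0=1/2+r$. Hence $r_1\le1/2$. However, the round set $\mathcal Q_1=\mathbb B(c_1,3/4)\times\{0\}$ is steered into $\mathcal P_0$, because $0.75^2+0.575^2<1$. If this node were admitted, (a) would fail, as would (c) for $h=1$.

### C. Results and Conclusion

In the setting of Sections II and III, these results decide the strict inclusion of [1, Theorem IV.1] under both root conventions. With a root of class ANY, it holds exactly when the competitor does not already cover every Gaussian, and so always for bounded controls. With a shared root it never holds, and parts (a) and (c) take its place. We do not address the separate dominance theorems of [1] for noisy systems.

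## Appendix

The theorem uses only the two lemmas. The proofs of the remarks can be skipped.

**Proof of Lemma IV.1.** For a set $\mathcal S$ of Gaussians, define

$$
\sigma_{\mathcal S}(v)=\sup_{(\mu,\Sigma)\in\mathcal S}\left(v^\top\mu+\kappa\sqrt{v^\top\Sigma v}\right).
$$

This is the support function of the union of the ellipsoids $\mu+\kappa\Sigma^{1/2}\mathbb B(0,1)$. If $\mathcal S$ is nonempty and round about $y$, then

$$
\sigma_{\mathcal S}(v)=v^\top y+\sup_{\mathcal S}\delta_y\qquad\text{for }|v|=1. \tag{4}
$$

Indeed, "$\le$" follows from $v^\top(\mu-y)\le|\mu-y|$ and $v^\top\Sigma v\le\lambda_{\max}(\Sigma)$. For "$\ge$", take $(\mu,\Sigma)\in\mathcal S$, replace $\mu$ by $y+|\mu-y|v$, and rotate $\Sigma$ so that $v$ is a top eigenvector. The new pair lies in $\mathcal S$, has the same $\delta_y$, and makes both inequalities equalities.

By (4) and positive homogeneity,

$$
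\sigma_{\mathcal Q}(v)\ge v^\top c+\rho|v|=\sigma_{\mathcal P(c,\rho)}(v)\qquad\text{for all }v. \tag{5}
$$

Without noise, each $u_k$ is an affine function of $x_0$. By (1), each constraint in (2) therefore holds throughout a set $\mathcal S$ exactly when $\sigma_{\mathcal S}(v)\le\beta$, for a pair $(v,\beta)$ independent of $\mathcal S$. By (5), these constraints pass from $\mathcal Q$ to $\mathcal P(c,\rho)$.

For the terminal condition, write $x_N=z+M(x_0-c)$. The image $\mathcal R$ of $\mathcal Q$ satisfies

$$
\sigma_{\mathcal R}(v)=v^\top(z-Mc)+\sigma_{\mathcal Q}(M^\top v)\ge v^\top z+\rho|M^\top v|.
$$

Since $\mathcal R\subseteq\mathcal Q'\subseteq\mathcal P(c',r')$, identity (4) gives, for every unit vector $v$,

$$
\rho|M^\top v|\le\sup_{\mathcal Q'}\delta_z\le r'-v^\top(z-c').
$$

The middle term does not depend on $v$. Maximizing the left side and minimizing the right side separately gives $\rho\|M\|\le r'-|z-c'|$. Hence every $(\mu,\Sigma)\in\mathcal P(c,\rho)$ satisfies

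$$
\delta_{c'}\big(z+M(\mu-c),\,M\Sigma M^\top\big)\le|z-c'|+\|M\|\,\delta_c(\mu,\Sigma)\le r'.\qquad\blacksquare
$$

**Proof of Lemma IV.2.** From a point mass, every policy produces deterministic inputs, and (2) says that they lie in $\mathcal U$. Conversely, every input sequence in $\mathcal U$ is a policy with zero gains. Solving the dynamics backwards gives

$$
x_0=A^{-\tau}x_\tau+G_\tau(u),\qquad G_\tau(u)=-\sum_{k=0}^{\tau-1}A^{-k-1}Bu_k.
$$

Put $\tau_i=t_iN$ and $E_i=G_{\tau_i}(\mathcal U^{\tau_i})$. This is a nonempty polyhedron, equal to $\{0\}$ if $t_i=0$. The point masses on the left and right of (3) form the sets

$$
X=\bigcup_{i\in J}\big(A^{-\tau_i}\mathcal Q_i[0]\oplus E_i\big),\qquad
Y=\bigcup_{i\in J}\big(A^{-\tau_i}\mathbb B(c_i,r_i)\oplus E_i\big). \tag{6}
$$

We have $\mathcal Q_i[0]\subseteq\operatorname{Proj}\mathcal Q_i\subsetneq\mathbb B(c_i,r_i)$. So $\mathcal Q_i[0]$ is empty or a closed concentric ball of smaller radius, and therefore $X\subseteq\operatorname{int}Y$. The set $X$ is closed, being a finite union of sums of a compact set and a closed set. The set $Y$ is nonempty.

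The non-strict inclusion in (3) is immediate. If equality holds, then $X=Y$ is nonempty, closed and open, so $X=\mathbb R^n$. This is the stated exception. If $\mathcal U$ is bounded, then $X$ is bounded and the exception cannot occur. $\blacksquare$

**Proof of Remark III.1.** Suppose a policy steers $(c_i,\Sigma_0)$ into $\mathcal P_{p_i}$, and put $\lambda=\lambda_{\min}(\Sigma_0)$. Decreasing the initial covariance preserves all constraints, so the policy also steers the round set $\{(c_i,\lambda I)\}$ into $\mathcal P_{p_i}$. Its image $(z,\lambda MM^\top)$ lies in $\mathcal P(z,\kappa\sqrt\lambda\,\|M\|)$, which is contained in $\mathcal P_{p_i}$ by the triangle inequality. By Lemma IV.1, the policy steers $\mathcal P(c_i,\kappa\sqrt\lambda)$ into $\mathcal P_{p_i}$.

Conversely, $\mathcal P_i$ contains $(c_i,(r_i/\kappa)^2I)$. Thus $\kappa\sqrt\lambda=r_i$ at the optimum.

Algorithm 1 of [1] also tries a MAXCOVAR candidate and stores a MAXCOVAR set. The candidate is feasible for the same maximization, and the stored set $\{(c_i,\Sigma):\lambda_{\max}(\Sigma)\le\lambda\}$ lies in $\mathcal P_i$. Neither changes the node. $\blacksquare$

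**Proof of Remark IV.1.** Take a policy that steers a Gaussian into $\nu_i$ in $h-d_i$ hops, and append the $d_i$ edge policies leading to the root, as in [2, Lemma 1]. Each constraint (2) depends only on the current feedback law and the current state distribution. The combined policy therefore steers the Gaussian into the root in $h$ hops. Every term of the union defining $h\text{-BRS}(\mathcal T)$ is thus contained in the root's term. $\blacksquare$

**Proof of Remark IV.2.** Suppose $X=\mathbb R^n$ in (6). Among the indices with $\mathcal Q_i[0]\ne\emptyset$, choose $i$ with the largest horizon $\tau=\tau_i$. We will steer every Gaussian to $(c_i,0)\in\mathcal Q_i$ in $\tau$ steps.

Let $\Gamma=\{u:a_j^\top u\le0\ \forall j\}$, so that $\mathcal U$ is the sum of a bounded set and $\Gamma$. Padding shorter sequences in $\Gamma$ with zeros shows that $X$ lies within a bounded distance of the closed cone $G_\tau(\Gamma^\tau)$. By scaling, that cone is $\mathbb R^n$. Hence $G_\tau(\mathcal U^\tau)=\mathbb R^n$ as well.

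Let $V=\operatorname{span}\Gamma$, and call $j$ *slack* if $a_j$ is not orthogonal to $V$. For each slack $j$, some vector in $\Gamma$ has negative inner product with $a_j$. Let $e$ be the sum of these vectors. Add to $(e,\dots,e)$ an element of $\Gamma^\tau$ with the opposite image under $G_\tau$. This gives $w\in\Gamma^\tau$ with $G_\tau(w)=0$ and $a_j^\top w_k<0$ for all $k$ and all slack $j$.

The subspace $W_s=G_s(V^s)$ consists of the states that inputs in $V$ can drive to $0$ in $s$ steps. Thus $W_0=\{0\}$ and $W_\tau=\mathbb R^n$. Choosing such a first input for each vector in a basis of $W_{\tau-k}$, and extending linearly, gives $K_k:\mathbb R^n\to V$ with

$$(A+BK_k)W_{\tau-k}\subseteq W_{\tau-k-1}.$$

These gains make the final covariance zero.

Given $(\mu,\Sigma)$, choose $u\in\mathcal U^\tau$ taking $\mu$ to $c_i$. Use the gains $K_k$ with $\bar x_0=\mu$ and $\bar u=u+\theta w$, where $\theta\ge0$. The final distribution is $(c_i,0)$, and the input covariances do not depend on $\theta$. If $j$ is not slack, the constrained quantity has zero variance and mean at most $b_j$. If $j$ is slack, its mean tends to $-\infty$ as $\theta\to\infty$. So (2) holds for large $\theta$. $\blacksquare$

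**Proof of Theorem IV.1.** We prove (a) by induction on $i$, starting from $\mathcal Q_0\subseteq\mathcal P_0$. Let $i\ge1$ and $(\mu,\Sigma)\in\mathcal Q_i$. The set $\mathcal Q'$ in (A1) lies in $\mathcal Q_{p_i}\subseteq\mathcal P_{p_i}$. By Lemma IV.1, the radius $\delta_{c_i}(\mu,\Sigma)$ is feasible in Problem III.1. Hence $\delta_{c_i}(\mu,\Sigma)\le r_i$, which means $(\mu,\Sigma)\in\mathcal P_i$. The coverage inclusions follow term by term.

For (b) and (c), discard the labels with $\mathcal P_i=\emptyset$, which by (a) contribute to neither tree. For the remaining labels, (A2) is automatic when $\mathcal Q_i=\emptyset$. Apply Lemma IV.2 with $t_i=h-d_i$. For (b), take $J=\{i:d_i\le h\}$, which contains the root. For (c), take $J=\{i:1\le d_i\le h\}$, which is nonempty because a tree with an added node has one at depth one. $\blacksquare$
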